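# Enforcing all Flow Cover inequalities for the Capacitated Facility Location Problem in randomized polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flow Cover inequalities are a standard way to strengthen the linear relaxation of the Capacitated Facility Location Problem. Avella, Boccia, Mattia and Rossi separate a weakened form of them in polynomial time. We give a randomized algorithm that, with high probability, cuts off any fractional point violating a Flow Cover or an Effective Capacity inequality. Capacities and demands are arbitrary, the customer set is not prescribed, and the running time is polynomial in the binary length of the input. The returned inequality is always valid and violated, but it need not be a Flow Cover. Some such freedom is needed, as we show that deciding whether a Flow Cover inequality is violated is strongly NP-complete, even with equal capacities. As a consequence of the algorithm, a lower bound at least as strong as the one given by all Flow Cover and Effective Capacity inequalities can be computed in randomized polynomial time.

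**Keywords:** Facility Location, Flow Cover, Effective Capacity, separation, randomized algorithms

## 1. Introduction

In the *Capacitated Facility Location Problem* (CFLP), customers with known demands must be supplied from facilities of limited capacity. A fixed cost is paid for each facility that is opened, and a further cost for each unit shipped. One looks for a cheapest plan that meets all the demands.

The polyhedral study of the CFLP goes back to Leung and Magnanti (1989) and Aardal et al. (1995). Two of its basic families are the *Flow Cover* (FC) inequalities, which originate in Padberg et al. (1985), and the stronger *Effective Capacity* (EC) inequalities. Aardal (1998) separates FC inequalities in polynomial time when the capacities are equal and the customer set is given, and proposes heuristics for the other cases. Avella et al. (2021) remove both restrictions for the *Weak Flow Cover* (WFC) inequalities, which retain the opening variable of only one facility. They separate these by minimum cuts and convert each violated one into a violated FC inequality. A point can, however, satisfy all WFC inequalities and still violate an FC inequality.

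A second line of work obtains the strength of a difficult family without separating the family itself. Carr et al. (2000) and, for the CFLP, An et al. (2017) generate only the cuts that a rounding algorithm needs. Bazzi et al. (2016) give quasi-polynomial formulations that approximately imply knapsack cover inequalities and a single-demand form of flow covers. Eisenbrand et al. (2026) approximate the Gomory closure of packing problems by compact formulations. The guarantees in these papers are approximate.

In this paper we extend the separation theorem of Avella et al. (2021) from the WFC inequalities to all FC and EC inequalities, with no approximation. If a point violates one of them, by any amount, our algorithm finds with high probability a valid inequality that the point violates (Theorem 1). Its running time is polynomial for data written in binary. This allows us to match or exceed the bound of the two complete families in randomized polynomial time (Theorem 2). We know of no earlier polynomial-time algorithm with either guarantee. Unlike the WFC routine, ours is randomized and its cuts may lie outside the FC family. Insisting on an FC inequality makes the problem strongly NP-hard (Theorem 3).

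A violated FC or EC inequality corresponds to an unknown cut in a network, and we search for an assignment that sends little flow across it. A *descent* step reduces this flow by a polynomial factor, but multiplies the number of candidate assignments by a polynomial. Repeating it over all the scales of the data would take exponential time. The main ingredient is therefore a *compression* step, which either finds a violated inequality or brings the list of candidates back to a fixed polynomial size.

Several ideas are borrowed. Testing a point against a reference partial assignment is in the spirit of An et al. (2017). Our random choices adapt the contraction algorithm of Karger (1993), with non-uniform probabilities like those of Chandrasekaran et al. (2021). Related algorithms are given by Fox et al. (2019) and, for polymatroids, by Chandrasekaran et al. (2026). Merging the ends of arcs whose flow is large for the current scale is a familiar device in minimum cost flow algorithms (Orlin, 1993).

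In §2 we recall the model and write the known inequalities in network form. In §3 we describe the inequalities that the algorithm returns, and in §4 the algorithm itself. In §5 we derive the lower bound and prove the hardness result.

## 2. Problem formulation and known valid inequalities

### 2.1. Mathematical formulation

There are $m$ facilities, indexed by $I$, and $n$ customers, indexed by $J$. The capacities $C_i$ and the demands $D_j$ are positive integers; rational data can be scaled. The costs $F_i$ and $Q_{ij}$ are rational. We abbreviate sums in the usual way, as in $D(K)=\sum_{j\in K}D_j$ and $f(S,K)=\sum_{i\in S}\sum_{j\in K}f_{ij}$. The CFLP asks to minimize $\sum_i F_iy_i+\sum_{i,j}Q_{ij}f_{ij}$ over $y\in\{0,1\}^I$ and $f\ge0$ subject to

$$f(I,j)=D_j,\qquad f(i,J)\le C_iy_i,\qquad f_{ij}\le D_jy_i\qquad(i\in I,\ j\in J).\tag{1}$$

We assume $C(I)\ge D(J)$, so that the problem is feasible. We denote by LP the relaxation with $0\le y\le1$, and we always write $z_i=1-y_i$.

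The point to be separated is a rational point $(\bar y,\bar f)\in\mathrm{LP}$. From now on, a *cut* is a linear inequality that holds for every feasible solution of the CFLP and is violated by $(\bar y,\bar f)$.

### 2.2. Known valid inequalities

Let $S\subseteq I$ and $K\subseteq J$. Both families of interest have the form

$$\sum_{i\in S}f(i,K_i)+\sum_{i\in S}(\bar C_i-\lambda)^+z_i\le D(K),\qquad\text{where }\lambda=\sum_{i\in S}\bar C_i-D(K)>0.\tag{2}$$

The FC inequalities have $K_i=K$ and $\bar C_i=C_i$. The EC inequalities have arbitrary sets $K_i\subseteq K$ and $\bar C_i=\min\{C_i,D(K_i)\}$. The WFC inequalities replace the second sum of an FC inequality by a single term $(C_h-\lambda)z_h$, with $h\in S$.

For example, take three facilities of capacity 2 and one customer of demand 3. The point $\bar y=(3/4,3/4,1)$, $\bar f=(11/8,11/8,1/4)$ lies in LP and satisfies every WFC inequality. It violates the FC inequality for $S=\{1,2\}$, which reads $f_3\ge z_1+z_2$.

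### 2.3. A network representation

Define the polytope of *partial assignments*, and its faces in which one facility is unused, by

$$P=\{g\in\mathbb R_+^{I\times J}: g(i,J)\le C_i\ \ \forall i,\ \ g(I,j)\le D_j\ \ \forall j\},\qquad P_h=\{g\in P:g(h,J)=0\}.$$

Put $\beta_{ij}=\min\{C_i,D_j\}$. The network $(V,E)$ has a root $0$ and one node for each facility $i$, each customer $j$ and each pair $ij$. The supplies are

$$b_0=D(J)-C(I),\qquad b_i=C_i-\sum_{j\in J}\beta_{ij},\qquad b_j=-D_j,\qquad b_{ij}=\beta_{ij}.$$

The arcs are listed below, with the flow that $g\in P$ induces on them. Some arcs are *owned* by a facility and have an associated bound $\beta_e$.

| Arc $e$ | Flow $g_e$ | Owner | $\beta_e$ |
|---|---|---|---|
| $(ij,j)$ | $g_{ij}$ | none | |
| $(ij,i)$ | $\beta_{ij}-g_{ij}$ | $i$ | $\beta_{ij}$ |
| $(i,0)$ | $C_i-g(i,J)$ | $i$ | $C_i$ |
| $(0,j)$ | $D_j-g(I,j)$ | none | |

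This is an affine bijection between $P$ and the nonnegative flows with supplies $b$, and we identify the two. Writing $\delta^+(X)$ and $\delta^-(X)$ for the arcs leaving and entering $X\subseteq V$, we have

$$g(\delta^+(X))-g(\delta^-(X))=b(X)\qquad(g\in P).\tag{3}$$

If $h$ owns $e$, then

$$g_e\le\beta_e\ \text{ on }P,\qquad g_e=\beta_e\ \text{ on }P_h,\qquad f_e\ge\beta_ez_h\ \text{ on LP}.\tag{4}$$

Let $N=|E|=2mn+m+n$. Note that $N\ge\max\{4,|V|,m+1\}$.

For the analysis, suppose that $(\bar y,\bar f)$ violates an FC or EC inequality, and fix one. The algorithm does not know it. Let $S_1=\{i\in S:\bar C_i=C_i\}$ and $S_2=S\setminus S_1$. We may take $K_i=K$ for $i\in S_1$, because this cannot decrease the violation. Define

$$U=K\cup S_1\cup(S_1\times J)\cup\{ij:i\in S_2,\ j\in K_i\},$$

$$T=\{i\in S:\bar C_i>\lambda,\ \bar z_i>0\},\qquad\theta=\bar z(T).$$

Put $a_e=\bar f_e-\beta_e\bar z_i$ if $e$ is owned by some $i\in T$, and $a_e=\bar f_e$ otherwise. By (4), $a\ge0$. Every statement below that mentions $U$, $T$, $\theta$, $\lambda$ or $a$ refers to this violated inequality.

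**Lemma 1.** *We have $b(U)=\lambda$ and $g(\delta^-(U))\ge\bar C_h-\lambda$ for all $h\in S$ and $g\in P_h$. Moreover,*

$$\bar f(\delta^-(U))<\sum_{h\in T}(\bar C_h-\lambda)\bar z_h\qquad\text{and}\qquad a(\delta^+(U))<\lambda(1-\theta).\tag{5}$$

*In particular, $\theta<1$.*

*Proof.* For $i\in S_2$ we have $\bar C_i=D(K_i)<C_i$, so $\beta_{ij}=D_j$ for $j\in K_i$. Summing the supplies gives $b(U)=\lambda$. The arcs leaving $U$ are:

- $(i,0)$ for $i\in S_1$;
- $(ij,j)$ for $i\in S_1$ and $j\notin K$;
- $(ij,i)$ for $i\in S_2$ and $j\in K_i$.

The bounds of those owned by $h\in S$ add up to $\bar C_h$. The claim on $P_h$ now follows from (3) and (4).

Every arc entering $U$ ends in $K$, and $g(\delta^-(U))=D(K)-\sum_{i\in S}g(i,K_i)$. Hence the first inequality in (5) says that (2) is violated. The second follows from it, since

$$a(\delta^+(U))=\lambda+\bar f(\delta^-(U))-\sum_{h\in T}\bar C_h\bar z_h.\qquad\square$$

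## 3. The inequalities returned by the algorithm

### 3.1. Weighted Submodular inequalities

For $c\in\mathbb R^{I\times J}$, let $v(c)$ and $v_h(c)$ be the maxima of $c\cdot g$ over $P$ and over $P_h$. The *Weighted Submodular* inequality for $c$ is

$$c\cdot f+\sum_{h\in I}\bigl(v(c)-v_h(c)\bigr)z_h\le v(c).\tag{6}$$

These are submodular inequalities in the sense of Wolsey (1989) and Aardal et al. (1995), with arbitrary weights. Their validity is a known consequence of the submodularity of the transportation problem (Nemhauser et al., 1978). We include a short proof.

**Lemma 2.** *Inequalities (6) are valid for the CFLP.*

*Proof.* Let $(y,f)$ be feasible, let $H$ be its set of closed facilities, and let $g\in P$ attain $v(c)$. Decompose the circulation $f-g$ into flows on simple cycles that use an arc forwards only if $f_e>g_e$ and backwards only if $f_e<g_e$. Adding any subfamily of them to $g$ gives a point of $P$.

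By (4), the arcs incident with a node $h\in H$ are only used forwards. A cycle through $h$ therefore goes next to the root, so it meets no other node of $H$. Let $q^h$ be the sum of the cycles through $h$, and $q^0$ the sum of the cycles that avoid $H$. Then $g+q^h\in P_h$ and $g+q^0\in P$. Hence

$$c\cdot f-v(c)=c\cdot q^0+\sum_{h\in H}c\cdot q^h\le\sum_{h\in H}\bigl(v_h(c)-v(c)\bigr).\qquad\square$$

We look for violated inequalities (6) with the following *test*. Its input is a set $A\subseteq\{h:\bar z_h>0\}$ and a point $g\in P$. With $Z=\bar z(A)$, it asks for points $g^h\in P_h$ $(h\in A)$, and in the second case a point $g^0\in P$, such that

$$\sum_{h\in A}\bar z_hg^h=\bar f+(Z-1)g\qquad\text{if }Z>1,\tag{7}$$

$$\sum_{h\in A}\bar z_hg^h+(1-Z)g^0=\bar f\qquad\text{if }Z\le1.\tag{8}$$

In each equation the coefficients on the two sides have the same sum, so the equation also holds for the arc flows.

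**Lemma 3.** *In polynomial time one can find either a solution of the test or a cut (6) in which the encoding length of $c$ is polynomial in $m$ and $n$. If $T\subseteq A$ and $Z\le1$, the outcome is a cut.*

*Proof.* In the unknowns $\bar z_hg^h$ and $(1-Z)g^0$, the test is a system of linear inequalities whose matrix has entries $0,\pm1$. If it is infeasible, compute a Farkas certificate that is a vertex of the set of nonnegative multipliers that sum to one and annihilate the matrix. Its encoding length is polynomial in $m$ and $n$. Let $c$ be the multiplier of (7) or (8), with the appropriate sign. Then, respectively,

$$c\cdot\bar f+(Z-1)\,c\cdot g>\sum_{h\in A}\bar z_hv_h(c)\qquad\text{or}\qquad c\cdot\bar f>\sum_{h\in A}\bar z_hv_h(c)+(1-Z)v(c).$$

As $c\cdot g\le v(c)$, both cases give $c\cdot\bar f+\sum_{h\in A}(v(c)-v_h(c))\bar z_h>v(c)$. The remaining terms of (6) are nonnegative, so (6) is violated.

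If $T\subseteq A$ and (8) had a solution, Lemma 1 would give $\bar f(\delta^-(U))\ge\sum_{h\in T}\bar z_h(\bar C_h-\lambda)$. This contradicts (5). $\square$

### 3.2. Conflict and Radon inequalities

The other two families depend on a *threshold* $t\ge0$ and a *scale* $L>0$. We call an arc $e$

- *small* if $\bar f_e\le2t$;
- *tight* if it is not small, has an owner $o(e)$, and $\bar f_e-\beta_e\bar z_{o(e)}\le t$;
- *large* otherwise.

The owner of a tight arc has $\bar z_{o(e)}>0$. A node set is *closed* if no large arc leaves it. Unions and intersections of closed sets are closed.

For $X\subseteq V$, let $\Omega(X)$ be the set of small or tight arcs with tail in $X$, and let $O(X)$ be the set of owners of the tight arcs in $\Omega(X)$. Thus $O(X\cup X')=O(X)\cup O(X')$, and $\delta^+(X)\subseteq\Omega(X)$ when $X$ is closed. Define the affine functions

$$\sigma(y,f)=\sum_{e\text{ small}}f_e+\sum_{e\text{ tight}}\bigl(f_e-\beta_ez_{o(e)}\bigr),\qquad\varphi_X(y,f)=1-z(O(X))-\frac{\sigma(y,f)}{L}.$$

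Each term of $\sigma$ is nonnegative on LP. We write $\bar\sigma=\sigma(\bar y,\bar f)$.

A set $X$ is *light* if $\varphi_X(\bar y,\bar f)>0$. Subsets of light sets are light. Two closed sets $X,X'$ are *in conflict* if $b(X\cup X')\ge L$.

**Lemma 4.**

*(a) If two closed sets $X,X'$ are in conflict, the* Conflict *inequality $\varphi_{X\cup X'}\le0$ is valid.*

*(b) Given $m+2$ light closed sets that are pairwise in conflict, a cut can be found in polynomial time.*

*Proof.* (a) Suppose that $\varphi_{X\cup X'}>0$ at a feasible solution. Then all facilities of $O(X\cup X')$ are open and $\sigma<L$. Therefore $b(X\cup X')\le f(\delta^+(X\cup X'))\le\sigma<L$, a contradiction.

(b) Call the sets $X_1,\dots,X_{m+2}$. At a feasible solution, $\varphi_X>0$ holds exactly when $O(X)$ is open and $\sigma<L$. By (a), at most one of the values $\varphi_{X_r}$ is then positive.

The incidence vectors of the sets $O(X_r)$ are $m+2$ points of $\mathbb R^m$, so they are affinely dependent. Gaussian elimination gives a nonzero vector $\pi$ of coefficients of such a dependence, with encoding length polynomial in $m$. Since $\sum_r\pi_r=0$, the function $\sum_r\pi_r\varphi_{X_r}$ vanishes identically. That is,

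$$\sum_{r:\pi_r>0}\pi_r\varphi_{X_r}=\sum_{r:\pi_r<0}|\pi_r|\,\varphi_{X_r}.$$

At a feasible solution, at least one of the two sides has no positive term. Hence

$$\sum_{r:\pi_r>0}\pi_r\,\varphi_{X_r}(y,f)\le0\tag{9}$$

is valid. It is violated by $(\bar y,\bar f)$, because the sum is not empty and all the sets are light. $\square$

We call (9) a *Radon* inequality, since the signs of $\pi$ give a Radon partition. It is a disjunctive cut in the sense of Balas (1979).

The next lemma relates these notions to the violated inequality (2). Let

$$t^*=\max\{a_e:e\in\delta^+(U)\}.$$

This number belongs to the known set $\mathcal T$ of the at most $2N$ values $\bar f_e$ and $\bar f_e-\beta_e\bar z_{o(e)}$.

**Lemma 5.** *Let $t=t^*$. Then $U$ is closed, $O(U)\subseteq T$, and*

$$a(\Omega(U))\le\bar\sigma<2N\lambda(1-\theta).$$

*If $L\ge2N\lambda$, then $\theta<1-\bar\sigma/L$ and $U$ is light.*

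*Proof.* An arc leaving $U$ has $a_e\le t$. It is therefore small, or else tight and owned by a member of $T$. In particular, $U$ is closed.

An owned arc with both ends in $U$ has the form $e=(ij,i)$ with $i\in S_1$. Suppose that it is tight and $i\notin T$. Since $(i,0)$ leaves $U$, we have $\beta_e\bar z_i\le C_i\bar z_i\le\bar f_{(i,0)}\le t$. Then $\bar f_e\le2t$, so $e$ is small, a contradiction. This proves $O(U)\subseteq T$, and hence $a(\Omega(U))\le\bar\sigma$.

Finally, $\bar\sigma\le2Nt\le2N\,a(\delta^+(U))$, and the remaining claims follow from (5). $\square$

## 4. The separation algorithm

### 4.1. The descent step

The descent step keeps a set $A$ of facilities, a point $g\in P$, and a *marked* part $w$ of its flow, with $0\le w_e\le g_e$ for all $e\in E$. It deletes facilities from $A$ at random, in the hope that $T$ survives.

Given a solution of (7), we share the marked flow among the points $g^h$. We need vectors $w^h\in\mathbb R^E$ with

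$$0\le w^h\le g^h,\qquad w^h_e=0\ \text{ if }h\text{ owns }e,\qquad\sum_{h\in A}\bar z_hw^h=(Z-1)w.\tag{10}$$

For an arc $e$, let $s_e$ be the sum of $\bar z_hg^h_e$ over the $h\in A$ that do not own $e$. By (4) and (7), $s_e\ge(Z-1)g_e\ge(Z-1)w_e$. For these $h$, put $w^h_e=g^h_e\,(Z-1)w_e/s_e$, or $w^h_e=0$ if $s_e=0$. Then (10) holds.

**Algorithm 1: Descent$(g,M)$**

*Data:* $g\in P$ and a number $M>0$.
*Result:* a cut, or a list of at most $m^2+1$ recorded points of $P$.

1. Put $A=\{h:\bar z_h>0\}$ and $w_e=\min\{g_e,M\}$ for $e\in E$. Record $g$.
2. Apply the test to $(A,g)$. If it gives a cut, return the cut.
3. If $Z\le1$ or $w(E)=0$, stop.
4. Record $g^h$ for every $h\in A$, and compute the vectors $w^h$ of (10).
5. Draw $h\in A$ with probability $\bar z_hw^h(E)/((Z-1)w(E))$.
6. Replace $(A,g,w)$ by $(A\setminus\{h\},g^h,w^h)$ and go to step 2.

There are at most $m$ draws. We use basic solutions of the test. Its matrix has entries $0,\pm1$, so each iteration adds only polynomially many bits to a common denominator of $g$. By the formula above, the encoding length of each $w_e$ also grows by a polynomial additive amount. Thus Algorithm 1 runs in polynomial time.

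**Lemma 6.** *Let $\Omega\subseteq E$ and $0<\ell\le M$ satisfy $a(\Omega)\le\ell(1-\theta)$, and suppose that the initial point has $g(\Omega)\le M$. With probability at least $\ell/(NM)$, Algorithm 1 returns a cut or records a point $g'$ with $g'(\Omega)<\ell$.*

*Proof.* Call either outcome a success. For a state $(A,g,w)$ at step 2, let $p$ be the probability of a success in the rest of the run, and let $\alpha=g(\Omega)-w(\Omega)$. We prove by induction on $|A|$ that

$$p\,w(E)\ge\ell-\alpha\qquad\text{whenever }T\subseteq A\text{ and }g(\Omega)\ge\ell.\tag{11}$$

We have $w(E)\ge w(\Omega)\ge\ell-\alpha$, so (11) holds if $p=1$ or $w(E)=0$. Now $p=1$ if the test gives a cut, and by Lemma 3 this includes the case $Z\le1$. Also $p=1$ if step 4 records a point with $g^h(\Omega)<\ell$.

In the remaining case, the induction hypothesis applies after each draw $h\in A\setminus T$. With $\alpha_h=g^h(\Omega)-w^h(\Omega)$, it gives

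$$(Z-1)\,w(E)\,p\ \ge\sum_{h\in A\setminus T}\bar z_h(\ell-\alpha_h).\tag{12}$$

By (7) and (10), $\sum_{h\in A}\bar z_h\alpha_h=\bar f(\Omega)+(Z-1)\alpha$. By (4) and (10), $\alpha_h$ is at least the sum of $\beta_e$ over the arcs of $\Omega$ owned by $h$. Subtracting the terms with $h\in T$, we get

$$\sum_{h\in A\setminus T}\bar z_h\alpha_h\le a(\Omega)+(Z-1)\alpha.$$

The right-hand side of (12) is therefore at least

$$(Z-\theta)\ell-a(\Omega)-(Z-1)\alpha\ \ge\ (Z-1)(\ell-\alpha).$$

This proves (11).

If the initial point has $g(\Omega)<\ell$, success is certain. Otherwise apply (11) to the initial state, in which $\alpha=0$ and $w(E)\le NM$. $\square$

Take $\Omega=\delta^+(U)$ and $\ell=\lambda$, as (5) permits. By (3), no point of $P$ has $g'(\Omega)<\lambda$. Hence

$$g(\delta^+(U))\le M\quad\Longrightarrow\quad\Pr[\text{Descent}(g,M)\text{ returns a cut}]\ge\frac{\lambda}{NM}.\tag{13}$$

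From an arbitrary starting point, this bound can be exponentially small in the input length. It remains to find a starting point for which $M/\lambda$ is polynomial.

### 4.2. The compression step

Fix $t$ and $L$. For a node $u$, a point $g\in P$ and a number $\mu>0$, let $X(u,g,\mu)$ be the smallest set $X\ni u$ such that

- (i) $X$ is closed;
- (ii) if $X$ contains a facility $i$, it contains all the pairs $ij$;
- (iii) every arc entering or leaving $X$ has $g_e\le\mu$.

These properties are preserved by intersection, and the set is found by a graph search. By (3),

$$|b(X(u,g,\mu))|\le N\mu.\tag{14}$$

We say that $g$ is *admissible* for $u$ if the set $X=X(u,g,L)$ is light, does not contain the root, and satisfies $g(\Omega(X))<L$. Such a set is not in conflict with itself, because $b(X)\le g(\delta^+(X))<L$.

Algorithm 2 extracts a few sets around each node from a long list of points, and builds new points from compatible sets.

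**Algorithm 2: Compression$(\mathcal G,t,L)$**

*Data:* a list $\mathcal G\subseteq P$, a threshold $t$ and a scale $L$.
*Result:* a cut, or a list of at most $m^2$ integral points of $P$.

1. For each node $u$, greedily choose a maximal family $\mathcal G_u\subseteq\mathcal G$ of points admissible for $u$ whose sets $X(u,g,L)$ are pairwise in conflict. If $|\mathcal G_u|\ge m+2$, return a Radon inequality.
2. For each $u$ and each $g\in\mathcal G_u$, form the *block* $B=X(u,g,4NL)$ and write $g^B=g$. If two blocks are in conflict and their union is light, return their Conflict inequality.
3. For $A\subseteq I$, let $\nu(A)$ be the number of pairs of blocks $B,B'$ that are in conflict and have $O(B\cup B')\subseteq A$. Put $A=\{h:\bar z_h>0\}$. If $\nu(A)=0$, *keep* $A$ and go to step 5.
4. Keep every set $A\setminus\{h\}$ with $h\in A$ and $\nu(A\setminus\{h\})=0$. If some $h\in A$ has $\nu(A\setminus\{h\})>0$, draw $h\in A$ with probability proportional to $\bar z_h\,\nu(A\setminus\{h\})$, delete it from $A$, and repeat this step.
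5. For each kept set $A$, let $W_A$ be the union of the blocks $B$ with $O(B)\subseteq A$. Output an integral point $g\in P$ that minimizes $g(\Omega(W_A))$.

Step 5 solves minimum cost flow problems, and the whole procedure is polynomial in its input. There are at most $|V|(m+1)\le N^2$ blocks, *however long $\mathcal G$ is*. A block $B=X(u,g,4NL)$ is contained in $X(u,g,L)$. So it is light, does not contain the root, and satisfies $g^B(\Omega(B))<L$.

We shall use the following estimate twice. Let $X,X'$ be closed sets that are not in conflict, and let $g\in P$ have $g(\Omega(X))<L$. Then

$$g(\delta^+(X\cap X'))<L,\qquad g(\delta^-(X\cap X'))<2L-b(X)-b(X').\tag{15}$$

The first bound holds because $\delta^+(X\cap X')\subseteq\Omega(X)$. The second follows from (3) and the identity $b(X\cap X')=b(X)+b(X')-b(X\cup X')$.

In the next three lemmas we assume that

$$t=t^*,\qquad L\ge2N\lambda,\qquad g^*(\Omega(U))<L\ \text{ for some }g^*\in\mathcal G,\tag{16}$$

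and that steps 1 and 2 return no cut. Step 1 may discard $g^*$, but the blocks retain what is needed from it.

**Lemma 7.** *Every node $u\in U$ lies in a block contained in $U$.*

*Proof.* By Lemma 5, $U$ is closed. Hence $g^*(\delta^+(U))<L$, and (3) gives $g^*(\delta^-(U))<L$. So $U$ satisfies (i)–(iii) for $g^*$ and $L$, and the set $X'=X(u,g^*,L)$ is contained in $U$. As $U$ is light and does not contain the root, $g^*$ is admissible for $u$.

By maximality, there is a point $g\in\mathcal G_u$, possibly $g^*$ itself, such that $X=X(u,g,L)$ is not in conflict with $X'$. By (14) and (15), every arc entering or leaving $X\cap X'$ has $g_e<2L+2NL\le4NL$. The set $X\cap X'$ also contains $u$ and satisfies (i) and (ii). Therefore

$$X(u,g,4NL)\subseteq X\cap X'\subseteq U.\qquad\square$$

**Lemma 8.** *With probability at least $N^{-4}$, some kept set $A$ has $U\subseteq W_A$.*

*Proof.* By Lemmas 5 and 7, it suffices that some kept set contains $T$. The initial set contains $T$ and has $\nu\le N^4$. If it has $\nu=0$, we are done.

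Otherwise, we show by induction on $|A|$ that step 4, started from a set $A\supseteq T$ with $\nu(A)\ge1$, keeps a superset of $T$ with probability at least $1/\nu(A)$.

Let $\tau=1-\bar\sigma/L$ and $Z=\bar z(A)$. By Lemma 5, $\tau>\theta$. Since step 2 returned no cut, any two blocks in conflict have $\bar z(O(B\cup B'))\ge\tau$. Thus $A\setminus T$ is not empty. Counting the contribution of each pair in conflict also gives

$$\sum_{h\in A}\bar z_h\,\nu(A\setminus\{h\})\le(Z-\tau)\,\nu(A).$$

If $\nu(A\setminus\{h\})=0$ for some $h\in A\setminus T$, a superset of $T$ is kept at once. Otherwise the sum above is positive, and by induction the probability is at least

$$\frac{\sum_{h\in A\setminus T}\bar z_h}{\sum_{h\in A}\bar z_h\,\nu(A\setminus\{h\})}\ \ge\ \frac{Z-\theta}{(Z-\tau)\,\nu(A)}\ \ge\ \frac1{\nu(A)}.\qquad\square$$

The blocks that form $W_A$ come from different points of $\mathcal G$, and only pairs of them have been checked for conflicts. The next lemma shows that a single point serves for all of them, with a polynomial loss.

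**Lemma 9.** *For every kept set $A$, the point output in step 5 has $g(\Omega(W_A))\le9N^5L$.*

*Proof.* Write $W=W_A=B_1\cup\dots\cup B_q$, using $q\le|V|\le N$ of the blocks that define $W_A$. No two of them are in conflict. By (14) and (15), for $r\ne s$,

$$g^{B_s}(\delta^-(B_s\cap B_r))\le2L+8N^2L\le9N^2L.$$

Let $X$ be any closed set, and put $X_s=(X\cap B_s)\setminus(B_1\cup\dots\cup B_{s-1})$. An arc leaving $X_s$ either leaves the closed set $X\cap B_s$, and so lies in $\Omega(B_s)$, or enters $B_s\cap B_r$ for some $r<s$. Hence

$$b(X_s)\le g^{B_s}(\delta^+(X_s))\le L+9(s-1)N^2L\le9N^3L.$$

The sets $X_s$ partition $X\cap W$, so

$$b(X\cap W)\le9N^4L\qquad\text{for every closed set }X.\tag{17}$$

Give capacity $9N^4L$ to each arc of $\Omega(W)$ and infinite capacity to all other arcs. It suffices to show that a flow with supplies $b$ exists within these capacities. By the theorem of Gale (1957), this is the case if, for every $X\subseteq V$, the capacity of $\delta^+(X)$ is at least $b(X)$. Sets with $\delta^+(X)=\emptyset$ have $b(X)\le0$ by (3). It is therefore enough to prove that $b(X)\le9N^4L$ whenever $\delta^+(X)\subseteq\Omega(W)$. Such a set $X$ is closed, and every arc leaving it has its tail in $W$.

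*Case 1: $0\notin X$.* Every facility $i\in X$ lies in $W$, because $(i,0)$ leaves $X$. If a pair $ij$ were in $X\setminus W$, the arc $(ij,i)$ could not leave $X$. Then $i\in X$, so $i\in W$, and (ii) would give $ij\in W$. Hence $X\setminus W$ contains only customers. These have negative supply, and (17) gives the bound.

*Case 2: $0\in X$.* Since $0\notin W$, all customers lie in $X$. With $J_i=\{j:ij\in X\}$, we obtain

$$b(X)=-b(V\setminus X)\le\sum_{i\in I\setminus X}d_i,\qquad\text{where }d_i=\sum_{j\in J_i}\beta_{ij}-C_i.$$

Fix $i\in I\setminus X$. The arcs $(ij,i)$ with $j\in J_i$ leave $X$, so they lie in $\Omega(W)$. If they are all small, then

$$d_i\le\sum_{j\in J_i}(\beta_{ij}-\bar f_{ij})\le\bar\sigma<L.$$

Otherwise $i\in O(B)$ for some block $B$. As $B$ is light, $0\le\bar\sigma<L\bar y_i$. The capacity constraint of $i$ then gives

$$\bar y_id_i\le\sum_{j\in J_i}(\beta_{ij}\bar y_i-\bar f_{ij})\le\bar\sigma<L\bar y_i.$$

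In both cases $d_i<L$. Hence $b(X)\le mL\le9N^4L$. $\square$

### 4.3. From the two steps to a cut

We alternate the two steps while halving the scale. Each descent gains enough to pay for the loss in Lemma 9, and each compression restores the length of the list.

Let $L_0$ be the smallest power of two that is at least $2N(C(I)+D(J))$. Put $s=1+\log_2L_0$ and $\rho=36N^7(s+k)$, where $k$ is a positive integer that controls the error probability.

**Algorithm 3: Separation**

*Data:* $(\bar y,\bar f)\in\mathrm{LP}$ and $k$.
*Result:* a cut, or the answer "no cut found".

For each $t\in\mathcal T$, let $\mathcal H$ consist of the zero assignment, and for $L=L_0,L_0/2,\dots,1$ perform the following *phase*.

1. Run Descent$(g,18N^5L)$ independently $\rho$ times for each $g\in\mathcal H$. Let $\mathcal G$ be the list of all recorded points.
2. Run Compression$(\mathcal G,t,L)$ independently $\rho$ times. Replace $\mathcal H$ by the list of all output points.

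Stop as soon as any call returns a cut. If none does, answer "no cut found".

**Theorem 1.** *Let $(\bar y,\bar f)$ be a rational point of LP.*

*(a) Algorithm 3 runs in time polynomial in $k$ and in the binary encoding lengths of the instance and of the point.*

*(b) Any inequality it returns is valid for the CFLP and violated by $(\bar y,\bar f)$. Its encoding length is bounded by a polynomial in that of the instance alone.*

*(c) If $(\bar y,\bar f)$ violates an FC or an EC inequality, the algorithm returns a cut with probability at least $1-2^{-k}$.*

*Proof.* (a) There are at most $2Ns$ phases. In each of them, $|\mathcal H|\le\rho m^2$ and $|\mathcal G|\le\rho^2m^2(m^2+1)$. The members of $\mathcal H$ are integral points of $P$, so encoding lengths do not accumulate from one phase to the next.

(b) Validity and violation follow from Lemmas 2, 3 and 4. The coefficients are computed from the instance, the integer $L\le L_0$, and a vector $c$ or $\pi$ whose encoding length is polynomial in $m$ and $n$.

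(c) Consider the phases with $t=t^*$, as long as no cut has been found. Call a phase *good* if, at its start, some $g\in\mathcal H$ has $g(\Omega(U))\le18N^5L$. The first phase is good, since no arc carries more than $C(I)+D(J)$.

Take a good phase with $L\ge2N\lambda$. By Lemma 5, we can apply Lemma 6 with $\Omega=\Omega(U)$ and $\ell=L$. Each descent from $g$ thus finds a cut or establishes (16) with probability at least $1/(18N^6)$.

Given (16), Lemmas 8 and 9 show that each compression, with probability at least $N^{-4}$, finds a cut or outputs a point $g'$ with

$$g'(\Omega(U))\le9N^5L=18N^5(L/2).$$

In the latter case the next phase is good.

Since $1\le\lambda\le C(I)$, we have $1<2N\lambda\le L_0$. So there is a first phase with $L<2N\lambda$. Suppose that it is good. As $\delta^+(U)\subseteq\Omega(U)$, statement (13) shows that each descent from $g$ returns a cut with probability at least

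$$\frac{\lambda}{18N^6L}\ge\frac1{36N^7}.$$

The argument involves at most $2s$ groups of $\rho$ independent trials. Given that the earlier groups succeeded, each trial succeeds with probability at least $1/(36N^7)$. The probability that some group fails entirely is at most $2s\,e^{-s-k}\le e^{-k}<2^{-k}$. $\square$

All draws are from explicit rational distributions. They can be simulated with fair coins in polynomial time, with a total error small enough to fit in the gap between $e^{-k}$ and $2^{-k}$.

## 5. The complexity study

### 5.1. Root node bound

Let $\zeta^*$ be the minimum cost over LP strengthened by all FC and EC inequalities. We use the ellipsoid method with an incomplete oracle, in the manner of Carr et al. (2000).

**Theorem 2.** *In randomized time polynomial in $k$ and in the binary encoding length of the instance, one can compute a set of valid inequalities whose addition to LP gives, with probability at least $1-2^{-k}$, a lower bound of at least $\zeta^*$.*

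*Proof.* By Theorem 1(b), there is a polynomially bounded integer $p$ with the following property. The number $\zeta^*$, and the optimum of LP with any set of cuts from Algorithm 3, are rationals whose numerators and denominators are at most $2^p$ in absolute value.

The ellipsoid method decides in oracle-polynomial time whether a polyhedron is empty, given a separation oracle and a bound on the encoding length of its defining inequalities (Grötschel et al., 1988, §6.4). For a number $\gamma$, run it on LP with the added constraint that the cost is at most $\gamma$. When a query point satisfies these constraints, call Algorithm 3. If no cut is found, stop and *accept* the point.

Unless that call erred, an accepted point satisfies all FC and EC inequalities, and so $\zeta^*\le\gamma$. If no point is accepted, all answers are consistent with an empty polyhedron, so the method declares emptiness. The same answers are correct for the polytope defined by LP, the cost constraint and the returned cuts. That polytope is therefore empty, and the cuts raise the bound above $\gamma$.

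Apply bisection to $\gamma\in[-2^p-1,2^p+1]$, keeping all cuts, until the interval is shorter than $2^{-2p}$. If no call erred, the resulting bound $\zeta$ satisfies $\zeta>\zeta^*-2^{-2p}$. By the choice of $p$, this forces $\zeta\ge\zeta^*$. There are polynomially many calls, all at points of polynomial encoding length, so their total error probability can be made at most $2^{-k}$. $\square$

### 5.2. Comparison with separation inside the Flow Cover family

Separating cover inequalities for a knapsack is NP-hard (Klabjan et al., 1998). For FC inequalities, the choice of the customer set causes hardness even when the numbers are small and the capacities are equal.

**Theorem 3.** *Deciding whether a given point of LP violates an FC inequality is strongly NP-complete, even if all capacities are equal.*

*Proof.* Membership in NP is clear. We reduce from the uniform sparsest cut problem in unweighted graphs, which is NP-complete (Bonsma et al., 2012). The input is a graph on a set $J$ of $n$ vertices and a rational $\kappa>0$. The question is whether some set $K$ with $0<|K|<n$ satisfies

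$$e(K)<\kappa\,|K|\,(n-|K|),\tag{18}$$

where $e(K)$ counts the edges with exactly one end in $K$. The ratios $e(K)/(|K|(n-|K|))$ have denominators at most $n^2$. So the strict and non-strict versions are equivalent, and $\kappa$ can be taken with polynomially bounded numerator and denominator. We may assume that $n\ge2$, that the graph is connected and that $\kappa\ge4/n^2$, since the other cases are trivial. Put $\gamma=1/(\kappa n)\le n/4$.

Each vertex $j$ is a customer of demand $n(\deg j+1)-1$. It is also the *home* of $\deg j+1$ facilities of capacity $n$:

- one facility has $\bar y=1-1/n$ and ships $n-1$ to $j$;
- for each neighbour $j'$ of $j$, one facility has $\bar y=1$ and ships $\gamma$ to $j'$ and $n-\gamma$ to $j$.

The demands are met and the capacity constraints hold with equality. Every demand is at least $n$, so the bounds $f_{ij}\le D_jy_i$ hold too. The point thus lies in LP. Moreover, $\bar z(I)=1$, and every facility ships at least $n/2$ to its home.

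Let $S_K$ be the set of facilities with home in $K$. The FC inequality for $(S,K)$ reads

$$f(I\setminus S,K)\ge(n-\lambda)^+z(S),\qquad\lambda=n(|S|-|S_K|)+|K|.$$

Suppose that it is violated. Then $0<\lambda<n$, which forces $|S|=|S_K|$ and $\lambda=|K|$.

If $S\ne S_K$, then both $S_K\setminus S$ and $S\setminus S_K$ are nonempty. The first gives $n/2\le\bar f(I\setminus S,K)<n-\lambda$. The second, with (5), gives $n/2\le\bar f(S,J\setminus K)\le a(\delta^+(U))<\lambda$. These two bounds are incompatible, so $S=S_K$.

Finally, for $S=S_K$ and $0<|K|<n$, the inequality is violated exactly when $\gamma\,e(K)<(n-|K|)|K|/n$. This is (18). $\square$

Hence, unless NP = RP, Theorem 1 cannot be strengthened to return an FC inequality whenever one is violated.

## 6. Conclusions

We showed that any point of the linear relaxation of the CFLP that violates a Flow Cover or an Effective Capacity inequality can be cut off in randomized polynomial time, for arbitrary capacities and demands. A bound at least as strong as that of the two complete families is therefore computable in randomized polynomial time, although recognizing a violated Flow Cover is strongly NP-complete.

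The result is theoretical. The polynomial has high degree, and we have not tested the algorithm. We leave open whether the randomization can be removed, and whether the same guarantee holds for all the submodular inequalities of Aardal et al. (1995).

## References

Aardal, K., 1998. Capacitated facility location: separation algorithms and computational experience. Mathematical Programming 81, 149–175.

Aardal, K., Pochet, Y., Wolsey, L., 1995. Capacitated facility location: valid inequalities and facets. Mathematics of Operations Research 20, 562–582.

An, H.-C., Singh, M., Svensson, O., 2017. LP-based algorithms for capacitated facility location. SIAM Journal on Computing 46, 272–306.

Avella, P., Boccia, M., Mattia, S., Rossi, F., 2021. Weak flow cover inequalities for the capacitated facility location problem. European Journal of Operational Research 289, 485–494.

Balas, E., 1979. Disjunctive programming. Annals of Discrete Mathematics 5, 3–51.

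Bazzi, A., Fiorini, S., Huang, S., Svensson, O., 2016. Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737.

Bonsma, P., Broersma, H., Patel, V., Pyatkin, A., 2012. The complexity of finding uniform sparsest cuts in various graph classes. Journal of Discrete Algorithms 14, 136–149.

Carr, R., Fleischer, L., Leung, V., Phillips, C., 2000. Strengthening integrality gaps for capacitated network design and covering problems. Proceedings of SODA, 106–115.

Chandrasekaran, K., Chekuri, C., Zhu, W., 2026. A polymatroidal perspective on random contraction. arXiv:2609.04521.

Chandrasekaran, K., Xu, C., Yu, X., 2021. Hypergraph k-cut in randomized polynomial time. Mathematical Programming 186, 85–113.

Eisenbrand, F., Fiorini, S., Rohwedder, L., Wei, J., 2026. Polyhedral extended formulations that approximate the Gomory closure for packing problems. arXiv:2607.09222.

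Fox, K., Panigrahi, D., Zhang, F., 2019. Minimum cut and minimum k-cut in hypergraphs via branching contractions. Proceedings of SODA, 881–896.

Gale, D., 1957. A theorem on flows in networks. Pacific Journal of Mathematics 7, 1073–1082.

Grötschel, M., Lovász, L., Schrijver, A., 1988. Geometric Algorithms and Combinatorial Optimization. Springer, Berlin.

Karger, D., 1993. Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm. Proceedings of SODA, 21–30.

Klabjan, D., Nemhauser, G., Tovey, C., 1998. The complexity of cover inequality separation. Operations Research Letters 23, 35–40.

Leung, J., Magnanti, T., 1989. Valid inequalities and facets of the capacitated plant location problem. Mathematical Programming 44, 271–291.

Nemhauser, G., Wolsey, L., Fisher, M., 1978. An analysis of approximations for maximizing submodular set functions I. Mathematical Programming 14, 265–294.

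Orlin, J., 1993. A faster strongly polynomial minimum cost flow algorithm. Operations Research 41, 338–350.

Padberg, M., Van Roy, T., Wolsey, L., 1985. Valid linear inequalities for fixed charge problems. Operations Research 33, 842–861.

Wolsey, L., 1989. Submodularity and valid inequalities in capacitated fixed charge networks. Operations Research Letters 8, 119–124.
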